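\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eR}{\mathbb R}
\newcommand{\eZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}

\title{The Exact Distribution of H\"older Norm Statistics with Application to the Detection of a Changed Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for a changed segment maximize a weighted two-sample statistic over all intervals. For H\"older weights the limit is a H\"older norm of the Brownian bridge, whose law has been accessible through simulation and tail asymptotics. We determine this law exactly. It is given by a series that extends Kuiper's formula. The terms are convolution powers of one function of two variables, which is the unique solution of a boundary problem for the heat equation. The same problem gives the law of the H\"older norm of Brownian motion. For finite samples we obtain an exact recursion, which covers the two-sided likelihood ratio test for a changed segment in Gaussian data and a robust median test. The proofs rest on a coalescence property of scans with a concave boundary.
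\end{abstract}

\section{Introduction}\label{sec:intro}

A sample $X_1,\dots,X_n$ has a changed segment, or an epidemic change, if the observations follow one distribution on an unknown interval $I(k,m)=\{k+1,\dots,m\}$ and another one elsewhere. Tests of stationarity against this alternative go back to Levin and Kline \cite{LK}. To gain power against short segments, Ra\v ckauskas and Suquet \cite{RS} introduced H\"older weights. Ra\v ckauskas and Wendler \cite{RW} made these tests robust by using an antisymmetric kernel $h$, such as the Wilcoxon kernel, in
\[
T_n(\gamma,h)=\max_{\substack{0\le k<m\le n\\ m-k<n}}\frac{\big|\sum_{i\in I(k,m)}\sum_{j\notin I(k,m)}h(X_i,X_j)\big|}{\rho_\gamma((m-k)/n)},
\qquad \rho_\gamma(t)=[t(1-t)]^\gamma .
\]
For $0\le\gamma<1/2$, under moment and mixing conditions, they showed that the standardized statistic converges under the hypothesis to
\[
T_\gamma=\sup_{\substack{0\le s<t\le1\\ t-s<1}}\frac{|B(t)-B(s)|}{\rho_\gamma(t-s)},
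\]
where $B$ is a Brownian bridge. All these tests therefore depend on the law of $T_\gamma$.

For $\gamma=0$ this law was found by Kuiper \cite{Kuiper}, and its analogue for a Wiener process $W$ by Feller \cite{Feller}. One-sided linear boundaries for the increments were treated by Taylor \cite{Taylor}. In these cases the past matters only through running extremes. For $\gamma>0$ there is no such reduction and, as far as we know, no exact description of the law has been given. The quantiles are simulated in \cite{RW}, as are those of related norms in the recent work of K\"ohne and Mies \cite{KM}. Product formulas exist if only dyadic second differences are used \cite{RS}. For small ball asymptotics see Baldi and Roynette \cite{BR} and Kuelbs and Li \cite{KL}.

The situation in finite samples is similar. The CUSUM statistic with $\gamma=1/2$ is the Gaussian likelihood ratio statistic, on which the circular binary segmentation of Olshen et al.\ \cite{Olshen} is based. For this statistic and its relatives there are asymptotic approximations by Siegmund \cite{Siegmund}, Siegmund and Venkatraman \cite{SV}, Kabluchko and Wang \cite{KW}, and Fang, Li and Siegmund \cite{FLS}. Kuriki, Takahashi and Hara \cite{KTH} compute exact $p$-values of scan statistics from the conditional independence that is present when the windows are small.

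The aim of this paper is to give exact distributions when all intervals are scanned, both in finite samples and in the limit. We stop the scan as soon as some interval is significant, restart it, and record time and position at each of these alarms. The main observation is that, for a concave boundary, the intensity of the alarms solves the heat equation between the boundaries. This closes the system of equations for the first alarm. The result is not an elementary closed form. It does for the maximum over all intervals what the integral equations for curved boundaries (see Durbin \cite{Durbin}) do for the maximum over intervals starting at $0$. The idea of following chains of overlapping forbidden intervals comes from the cluster method of Goulden and Jackson \cite{GJ}, and the use of cyclic shifts is in the tradition of Spitzer \cite{Spitzer}.

Section \ref{sec:main} states the results and Section \ref{sec:ex} contains examples. The coalescence property is proved in Section \ref{sec:alarm} and applied to finite samples in Section \ref{sec:finite}. Sections \ref{sec:limit} and \ref{sec:unique} treat the Wiener process. Section \ref{sec:crit} concerns the computation of critical values.

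\section{Distribution of the test statistics}\label{sec:main}

\begin{definition}
A \emph{boundary} is a concave nondecreasing function $b:(0,\infty)\to(0,\infty)$. It is \emph{regular} if $b'$ is locally Lipschitz and, for some $\nu\in(0,1/2)$ and $c,C>0$,
\[
b(t)\ge ct^\nu,\qquad |b''(t)|\le Ct^{\nu-2}\qquad\text{for almost all } t\in(0,1].
\]
\end{definition}

For $x>0$ and $0\le\gamma<1/2$, the boundaries $xt^\gamma$ and $x\rho_\gamma(t\wedge\frac12)$ are regular. Extend $B$ to $\eR$ with period one, and set
\[
\|g\|_b=\sup_{0\le s<t\le1}\frac{|g(t)-g(s)|}{b(t-s)},\qquad
\|B\|_b^\circ=\sup_{-\infty<s<t<\infty}\frac{|B(t)-B(s)|}{b(t-s)}.
\]
As $b$ is nondecreasing, only $t-s\le1/2$ matters in the second supremum. Since $\rho_\gamma(t)=\rho_\gamma(1-t)$, it follows that
\begin{equation}\label{eq:T}
\|B\|^\circ_b=T_\gamma/x\qquad\text{for } b(t)=x\rho_\gamma(t\wedge\tfrac12).
\end{equation}
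The first alarm of the Wiener process is
\[
\tau=\inf\{t>0:\ |W(t)-W(s)|\ge b(t-s)\text{ for some }0\le s<t\}.
\]
We write
\[
\Omega=\{(t,y):t>0,\ |y|<b(t)\},\qquad L=\partial_t-\tfrac12\partial_y^2,\qquad G(t,y)=\frac{e^{-y^2/(2t)}}{\sqrt{2\pi t}}.
\]
Functions of $(t,y)$ are zero for $t\le0$ and are convolved in both variables. A probability density $\kappa$ on $(0,\infty)\times\eR$ is called \emph{admissible} if $\int_0^t\int_\eR\kappa^2$ is finite for every $t$ and is $O(\exp(-c't^{2\nu-1}))$ as $t\to0$, for some $c'>0$. This is the initial condition of the following problem.

\begin{teo}\label{thA}
Let $b$ be a regular boundary. There is exactly one admissible density $\kappa$ such that
\begin{align}
&\kappa=0\quad\text{and}\quad G*\kappa=G &&\text{almost everywhere outside }\Omega,\label{eq:out}\\
&L\Big(\sum_{k\ge1}\kappa^{*k}\Big)=0&&\text{in }\Omega,\text{ in the sense of distributions}.\label{eq:in}
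\end{align}
It is the density of $(\tau,W(\tau))$, and it has a version that is continuous in $\Omega$.
\end{teo}

Condition (\ref{eq:out}) merely expresses that the alarm comes before $W$ leaves $\Omega$. The new information is (\ref{eq:in}).

\begin{teo}\label{thB}
With $b$ and $\kappa$ as in Theorem \ref{thA},
\begin{equation}\label{eq:lin}
P(\|W\|_b>1)=\int_0^1\!\!\int_\eR\kappa(t,y)\dd y\dd t,\qquad P(\|B\|_b>1)=\sqrt{2\pi}\,(G*\kappa)(1,0),
\end{equation}
and
\begin{equation}\label{eq:series}
P(\|B\|^\circ_b>1)=\sqrt{2\pi}\sum_{k=1}^\infty\frac{\kappa^{*k}(1,0)}{k}.
\end{equation}
The terms decrease faster than any geometric sequence. In particular, for $0\le\gamma<1/2$ and $b(t)=x\rho_\gamma(t\wedge\frac12)$, the series (\ref{eq:series}) equals $P(T_\gamma>x)$.
\end{teo}

For $b(t)=xt^\gamma$, (\ref{eq:lin}) gives the laws of the usual H\"older norms of $W$ and $B$.

In discrete time the equations can be solved step by step. Let $S_n=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent with a common bounded density $f$. The reference measure is Lebesgue measure, or counting measure on a countable subgroup of $\eR$. Start with the unit mass $p_0=\delta_0$ and with $u_0=0$, and define for $n\ge1$
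\begin{equation}\label{eq:rec}
\begin{gathered}
r_n=\sum_{j=1}^{n-1}\kappa_j*u_{n-j},\qquad
\kappa_n(y)=\begin{cases}(f*u_{n-1})(y)-r_n(y),&|y|<b(n),\\ (f*p_{n-1})(y),&|y|\ge b(n),\end{cases}\\
u_n=\kappa_n+r_n,\qquad p_n=f*p_{n-1}-\kappa_n .
\end{gathered}
\end{equation}
Reaching step $n$ takes $O(n^2)$ convolutions in one variable.

\begin{teo}\label{thC}
For every boundary $b$,
\begin{equation}\label{eq:fin1}
P\Big(\max_{0\le k<m\le n}\frac{|S_m-S_k|}{b(m-k)}<1,\ S_n\in\mathrm dy\Big)=p_n(y)\dd y .
\end{equation}
If $n\ge2$ and $f^{*n}(0)>0$, then
\begin{multline}\label{eq:fin2}
P\Big(\max_{\substack{0\le k<m\le n\\ m-k<n}}\frac{|S_m-S_k|}{b\big((m-k)\wedge(n-m+k)\big)}\ge1\ \Big|\ S_n=0\Big)\\
=\frac{n\kappa_n(0)+\sum_{j=1}^{n-1}j\,(\kappa_j*u_{n-j})(0)}{f^{*n}(0)} .
\end{multline}
\end{teo}

Here the conditional law is the one with density proportional to $\prod_if(x_i)$ on the hyperplane $\sum_ix_i=0$.

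\section{Examples}\label{sec:ex}

\emph{CUSUM and median tests.} For $h(x,y)=\psi(x)-\psi(y)$, the double sum in $T_n(\gamma,h)$ equals $n\sum_{i\in I(k,m)}(\psi(X_i)-\bar\psi)$, where $\bar\psi$ is the mean of the scores. The function $b(t)=(x/n)\rho_\gamma((t/n)\wedge\frac12)$ is a boundary for all $0\le\gamma\le1$.

Gaussian residuals have the law of a centered Gaussian sample conditioned on sum zero. So (\ref{eq:fin2}) gives $P(T_n(\gamma,h)\ge x)$ for the CUSUM kernel and Gaussian data with known variance, including the likelihood ratio case $\gamma=1/2$.

For a robust test, let $\psi$ be the indicator of exceeding the sample median. For independent data from one continuous distribution, the scores are a uniformly random arrangement of $\lfloor n/2\rfloor$ ones. Thus (\ref{eq:fin2}) applies with $\xi_i$ a Bernoulli variable minus $\lfloor n/2\rfloor/n$. It gives exact distribution-free $p$-values in polynomial time. The Wilcoxon statistic is covered only through its limit, by Theorem \ref{thB}.

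Finally, (\ref{eq:fin1}) with $b(t)=x\sqrt t$ gives the run length distribution of the two-sided sequential likelihood ratio rule of \cite{SV}.

\medskip
\emph{Kuiper's formula.} As a check of (\ref{eq:series}), let $b\equiv x$. Then $\tau$ is the first time at which the range of $W$ is $x$. Let $q>0$ and $w=\sqrt{2q}$. Differentiating the formula for exit from an interval gives
\[
\int_0^\infty e^{-qt}\kappa(t,y)\dd t=\frac{w\sinh(w|y|)}{\sinh^2(wx)},\qquad|y|<x .
\]
The Fourier transform of this function of $y$ is $1-|A(\theta)|^2$, where
\[
A(\theta)=1+\frac{w(e^{-wx}-e^{i\theta x})}{(w+i\theta)\sinh(wx)} .
\]
The function $A$ is analytic in the upper half-plane and has no zeros there, by Rouch\'e's theorem. Closing the contour, we find that $\sum_k\kappa^{*k}(\cdot,0)/k$ has the Laplace transform
\[
-\frac1{2\pi}\int_\eR\log|A(\theta)|^2\dd\theta=\frac{we^{-wx}}{\sinh(wx)}=2w\sum_{j\ge1}e^{-2jwx}.
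\]
This is the transform of $2\sum_j\partial_y^2G(\cdot,2jx)$. Hence (\ref{eq:series}) becomes
\[
P(T_0>x)=2\sum_{j\ge1}(4j^2x^2-1)e^{-2j^2x^2},
\]
in agreement with \cite{Kuiper}.

\section{Successive alarms}\label{sec:alarm}

This section is deterministic. Let $b$ be a boundary and let $g$ be a real function on $\eZ$ or $\eR$, or on a right half-line of one of them. For $I=[s,t]$ with $s<t$, write $g(I)=g(t)-g(s)$ and $|I|=t-s$. We call $I$ \emph{significant} if $|g(I)|\ge b(|I|)$. In continuous time we assume that $g$ is continuous and that the significant intervals in any bounded set have lengths bounded away from zero. For regular $b$ this holds for almost all Wiener paths.

Let $\tau(s)$ be the smallest right endpoint of a significant interval in $[s,\infty)$, and $\infty$ if there is none. The map $\tau$ is nondecreasing, $\tau(s)>s$, and no interval contained in $[s,\tau(s))$ is significant. The finite iterates $\tau^k(s)$, $k\ge1$, form a locally finite set $\Pi_s$. These are the \emph{alarms} of a scan started at $s$.

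\begin{lem}\label{lem:coal}
Let $s<s'$, and let $D$ be the set of $t>s'$ that belong to exactly one of $\Pi_s$ and $\Pi_{s'}$. For every $t\in D$ there is $a\in[s,s')$ such that $[a,t]$ is significant. Moreover, $g$ is strictly monotone on $D$.
\end{lem}

\begin{proof}
Let $t\in D$. Let $t_0$ be the last point of $\{s\}\cup\Pi_s$ not exceeding $s'$. If $t_0=s'$ then $D$ is empty, so $t_0<s'<\tau(t_0)$. Put $t_1=s'$ and $t_{j+2}=\tau(t_j)$. This sequence is nondecreasing, and $t=t_k$ for some $k\ge2$. If $t_j=t_{j+1}$, then $\Pi_s$ and $\Pi_{s'}$ agree on $[t_j,\infty)$. Therefore
\[
t_0<t_1<\dots<t_k<t_{k+1}.
\]
For $2\le j\le k$ choose a significant interval $I_j=[a_j,t_j]$ with $a_j\ge t_{j-2}$. Since $\tau(t_{j-1})=t_{j+1}>t_j$, we have $a_j<t_{j-1}$. In particular $a:=a_2\in[s,s')$. Replacing $g$ by $-g$ if necessary, assume $g(I_2)>0$. We show by induction that
\begin{equation}\label{eq:ind}
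g(I_j)\ge b(|I_j|)\quad\text{and}\quad g(t_j)-g(a)\ge b(t_j-a),\qquad 2\le j\le k.
\end{equation}

Suppose this holds for some $j<k$, and consider
\[
J_1=[a_j,a_{j+1}],\qquad J_2=[a_{j+1},t_j],\qquad J_3=[t_j,t_{j+1}].
\]
These intervals have positive length and lie in $[t_{j-2},t_j)$, $[t_{j-1},t_{j+1})$ and $[t_j,t_{j+2})$ respectively. So none of them is significant. As $b$ is nondecreasing,
\[
g(J_2)=g(I_j)-g(J_1)>0,\qquad g(I_{j+1})=g(J_2)+g(J_3)>-b(|I_{j+1}|).
\]
Since $I_{j+1}$ is significant, this forces $g(I_{j+1})\ge b(|I_{j+1}|)$. By concavity,
\[
g(J_3)=g(I_{j+1})-g(J_2)>b(|J_2|+|J_3|)-b(|J_2|)\ge b(t_{j+1}-a)-b(t_j-a)\ge0 .
\]
This proves (\ref{eq:ind}) for $j+1$, and also $g(t_{j+1})>g(t_j)$. Both assertions follow.
\end{proof}

Write $b'(\infty)=\lim_{t\to\infty}b(t)/t$. By concavity, $b(t)\ge b'(\infty)t$ for all $t$.

\begin{lem}\label{lem:cycle}
Let $g:\eZ\to\eR$ satisfy $g(s+n)=g(s)+y$ for all $s$, where $y=0$ or $|y|<nb'(\infty)$. Then
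\[
\one\{g\text{ has a significant interval}\}=\sum_{k\ge1}\frac1k\sum_{s=0}^{n-1}\one\{\tau^k(s)=s+n\}.
\]
\end{lem}

\begin{proof}
We may assume that there is a significant interval. Then $\tau$ is finite and $\tau(s+n)=\tau(s)+n$.

The set $D$ of Lemma \ref{lem:coal} is always finite. If $y=0$, this is because $g$ takes finitely many values. If $|y|<nb'(\infty)$, it is because long intervals are not significant. So any two sets $\Pi_s$ agree from some point on.

Since $\Pi_n=\Pi_0+n$, they all agree eventually with one $n$-periodic set $\Pi\subset\eZ$, and $\tau$ maps each point of $\Pi$ to the next one. If $\tau^k(s)=s+n$, then $s+jn\in\Pi_s$ for all $j\ge1$, and so $s\in\Pi$. Hence $\tau^k(s)=s+n$ holds exactly when $s\in\Pi$ and $k$ is the number of points of $\Pi$ in a period. The double sum is therefore one.
\end{proof}

\section{Finite sample distribution}\label{sec:finite}

\begin{proof}[Proof of Theorem \ref{thC}]
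For a set $A\subset\eR^n$ of increment vectors put
\[
[A](y)=\int\one_A(x_1,\dots,x_n)\prod_{i=1}^nf(x_i)\dd x_1\cdots\mathrm dx_{n-1},\qquad x_n=y-\sum_{i<n}x_i .
\]
This is a bounded density of $P(A,S_n\in\mathrm dy)$. It does not change if the coordinates of $A$ are permuted, and $[A\times A']=[A]*[A']$ at every point. We claim that
\[
p_n=[\tau(0)>n],\qquad\kappa_n=[\tau(0)=n],\qquad u_n=[n\in\Pi_0]
\]
satisfy (\ref{eq:rec}).

Splitting at the first alarm gives $u_n=\kappa_n+r_n$. Clearly $p_n+\kappa_n=f*p_{n-1}$, and $p_n(y)=0$ for $|y|\ge b(n)$. Now let $|y|<b(n)$. For a path with $S_n=y$ the interval $[0,n]$ is not significant. If $n\ge2$, Lemma \ref{lem:coal} with $s=0$ and $s'=1$ shows that $n\in\Pi_0$ if and only if $n\in\Pi_1$. Thus $u_n(y)=(f*u_{n-1})(y)$. For $n=1$ both sides are zero. This proves the claim and (\ref{eq:fin1}).

Let $E_n$ be the event that the path with periodically repeated increments $\xi_1,\dots,\xi_n$ has a significant interval. By Lemma \ref{lem:cycle} and invariance under cyclic shifts,
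\begin{equation}\label{eq:cyc}
[E_n](y)=\sum_{k\ge1}\frac nk\,[\tau^k(0)=n](y)\qquad\text{if }y=0\text{ or }|y|<nb'(\infty).
\end{equation}
Now $[\tau^k(0)=n]$ is the sum of $\kappa_{j_1}*\dots*\kappa_{j_k}$ over $j_1+\dots+j_k=n$. By symmetry, the factor $n/k$ may be replaced by $j_1$ in this sum. So the right side of (\ref{eq:cyc}) is $n\kappa_n+\sum_{j<n}j\kappa_j*u_{n-j}$. When $S_n=0$, $E_n$ is the event in (\ref{eq:fin2}), for the same reason as in (\ref{eq:T}).
\end{proof}

\section{Distribution in the limit}\label{sec:limit}

In this section $b$ is regular and $\kappa$ denotes the law of $(\tau,W(\tau))$. Note that $0<\tau<\infty$ almost surely, the latter because the intervals $[j,j+1]$ are significant independently with positive probability. We prove Theorems \ref{thA} and \ref{thB} except for uniqueness.

By the strong Markov property, $u=\sum_{k\ge1}\kappa^{*k}$ satisfies
\begin{equation}\label{eq:u}
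\int\varphi\dd u=E\sum_{t\in\Pi_0}\varphi(t,W(t)).
\end{equation}
The measure $u$ is finite on $[0,T]\times\eR$, since for every $\lambda>0$
\begin{equation}\label{eq:geo}
\kappa^{*k}([0,T]\times\eR)\le e^{\lambda T}(Ee^{-\lambda\tau})^k .
\end{equation}

We use two standard facts. First, H\"older norms of $W$ and $B$ with exponent below $1/2$ have Gaussian tails. Second, $\|W\|_b$, $\|B\|_b$ and $\|B\|_b^\circ$ have locally Lipschitz distribution functions on $(0,\infty)$. Indeed, these functions are log-concave by Borell \cite{Borell}. They are positive because the seminorms are bounded by a multiple of the $\nu$-H\"older norm, whose balls have positive probability \cite{BR}.

\subsection{The equations}

Let $Q_\eps(t,y)=(t,t+\eps^2]\times[y-\eps,y+\eps]$.

\begin{lem}\label{lem:box}
For every $T$ there is $C$ such that $u(Q_\eps(t,y))\le C\eps^{11/4}$ for all $t\le T$, $y\in\eR$ and $0<\eps<1$. The same $C$ serves for all boundaries $b(t)+\delta t$, $0\le\delta\le1$.
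\end{lem}

\begin{proof}
Since $u=\kappa+\kappa*u$, it is enough to prove the bound for $\kappa$. We may assume that $\eps$ is small and that $t$ is a multiple of $\eps^2$. Put $r=\eps^{31/32}$ and $\ell_0=\eps^{1/32}$. Consider a H\"older norm on $[0,T+1]$ with exponent close to $1/2$. It shows that, outside an event of probability $O(\eps^3)$, $W$ varies by at most $r$ on intervals of length $\eps^2$, and no interval shorter than $2\ell_0$ is significant.

Suppose in addition that $(\tau,W(\tau))\in Q_\eps(t,y)$. Let $[a^*,\tau]$ be significant. By symmetry we may assume that its increment is positive. Let $a$ be the first multiple of $\eps^2$ larger than $a^*$, and let $\ell=t-a$. Then $\ell_0\le\ell\le\tau-a^*$. As $\tau>t$,
\begin{equation}\label{eq:b1}
b(\ell)-2r\le W(t)-W(a)\le b(\ell),\qquad|W(a)-y+b(\ell)|\le4r .
\end{equation}
Put $\mu=b'(\ell)\in[0,C/\ell_0]$ and $Z(s)=W(s)-\mu s$. The boundary lies below its tangent at $\ell$. So for $0\le s<s'\le t$,
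\[
Z(s')-Z(s)\le b(\ell)-\mu\ell\le Z(t)-Z(a)+2r .
\]
Taking $s'=t$, and then $s=a$, gives
\begin{equation}\label{eq:b2}
Z\ge Z(a)-2r\ \text{ on }[0,t],\qquad Z\le Z(t)+2r\ \text{ on }[a,t].
\end{equation}

We bound the probability of (\ref{eq:b1}) and (\ref{eq:b2}) for a fixed $a$. By the reflection formula, a Wiener process with drift $d$ stays above $-2r$ for a time $v$ with probability at most $Cr(v^{-1/2}+\max(d,0))$. Apply this on the first third of $[a,t]$, backwards on its last third, and backwards on $[a/2,a]$. The drifts are $-\mu$, $-\mu$ and $\mu$. Given these three pieces, (\ref{eq:b1}) confines the increments of $W$ over the middle third and over $[0,a/2]$ to intervals of length at most $8r$. The five pieces are independent, so the probability is at most
\[
C\,(r\ell^{-1/2})^3\cdot r(a^{-1/2}+\mu)\cdot ra^{-1/2}\le Cr^5\ell_0^{-5/2}a^{-1}.
\]
Summing over $a=\eps^2,2\eps^2,\ldots\le T$ gives $C\eps^{3-15/64}\log(1/\eps)\le C\eps^{11/4}$. The constants depend on $b$ only through the bound $b(t)\ge ct^\nu$ and an upper bound for $b(T)$.
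\end{proof}

\begin{lem}\label{lem:heat}
$Lu=0$ in $\Omega$.
\end{lem}

\begin{proof}
Let $\varphi$ be smooth with compact support in $\Omega$. There is $\delta>0$ such that $t>\delta$ and $|y-z|<b(t-a)$ whenever $(t,y)$ is in this support, $0\le a\le\delta$ and $|z|\le\delta$. For $0<\eps<\delta$ let $\sigma=\eps\wedge\inf\{s:|W(s)|=\delta\}$. If $\varphi(t,W(t))\ne0$, then no interval $[a,t]$ with $a\le\sigma$ is significant. By Lemma \ref{lem:coal},
\[
\sum_{t\in\Pi_0}\varphi(t,W(t))=\sum_{t\in\Pi_\sigma}\varphi(t,W(t))\qquad\text{almost surely}.
\]
The function $\Phi(s,z)=\int\varphi(s+t,z+y)\,u(\mathrm dt,\mathrm dy)$ is smooth. By (\ref{eq:u}) and the strong Markov property, $\Phi(0,0)=E\Phi(\sigma,W(\sigma))$. Apply Dynkin's formula, divide by $E\sigma$ and let $\eps\to0$. This gives $(\partial_s+\frac12\partial_z^2)\Phi(0,0)=0$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}, existence, and of (\ref{eq:lin})]
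By continuity, $|W(\tau)|\le b(\tau)$. Over a compact interval of positive times, the curves $|y|=b(t)$ are covered by $O(\eps^{-2})$ boxes $Q_\eps$. By Lemma \ref{lem:box} they carry no mass. So $\kappa$ is concentrated on $\Omega$.

By Lemma \ref{lem:heat}, $u$ is a smooth function in $\Omega$. Let $(t,y)\in\Omega$, $t\le T$, and put $d=b(t)-|y|$. Since $b'(s)\le b(s)/s$, the closure of $Q_\eps(t-\eps^2,y)$ lies in $\Omega$ for $\eps=c_Ttd$ with a small $c_T>0$. By the interior estimate for the heat equation \cite[Section 2.3.3]{Evans}, $u(t,y)$ is at most $C\eps^{-3}$ times the mass of this box. Hence $\kappa$ has a density, and
\begin{equation}\label{eq:L3}
\kappa(t,y)\le u(t,y)\le C\big(t\,(b(t)-|y|)\big)^{-1/4}\qquad\text{in }\Omega\cap\{t\le T\}.
\end{equation}
The right side is in $L^3$. By the Cauchy--Schwarz inequality and scaling of the $\nu$-H\"older norm, for $t\le1$,
\[
\int_0^t\!\!\int_\eR\kappa^2\le C\,P(\tau\le t)^{1/2}\le C\exp(-c't^{2\nu-1}).
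\]
Thus $\kappa$ is admissible.

It follows that $\kappa*\kappa$ is continuous and bounded on $\{t\le T\}$. By (\ref{eq:geo}), the same holds for $\kappa^{*k}$, $k\ge2$, with a bound that decreases faster than any geometric sequence. So $\kappa=u-\sum_{k\ge2}\kappa^{*k}$ is continuous in $\Omega$.

The strong Markov property gives $P(\tau\le t,W(t)\in\mathrm dy)=(G*\kappa)(t,y)\dd y$. Since $|W(t)|\ge b(t)$ implies $\tau\le t$, (\ref{eq:out}) follows.

The first formula in (\ref{eq:lin}) holds because $\|W\|_b$ has no atom at one. Up to a time $t<1$, the law of $B$ has density $G(1-t,W(t))/G(1,0)$ with respect to that of $W$. Optional stopping at $\tau$ gives the second formula.
\end{proof}

\subsection{The series}

We first note that $\tau$ is stable. Let $[a,\tau]$ be significant. By the strong Markov property and the local law of the iterated logarithm, there are almost surely times $t>\tau$ arbitrarily close to $\tau$ with $|W(t)-W(a)|>b(t-a)$. A strict inequality survives small changes of $a$, $t$ and $b$. Hence, if we restrict the scan to the grid $\eps\eZ$, or replace $b(t)$ by $b(t)+\delta t$, the new alarm time is at least $\tau$ and tends to $\tau$ almost surely as $\eps$ or $\delta$ tends to $0$. The corresponding measures $\kappa^{*k}$ converge weakly, and all obey the bound (\ref{eq:geo}).

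\begin{proof}[Proof of (\ref{eq:series})]
\emph{Step 1: $b'(\infty)>0$.} Let $\kappa^{(\eps)}$ be the law of time and position at the first alarm on the grid $\eps\eZ$. Let $\pi_n(t,y)$ be the probability that
\[
\frac{|\sqrt t\,(B(s')-B(s))+y(s'-s)|}{b(t(s'-s))}\ge1\qquad\text{for some }s<s'\text{ in }n^{-1}\eZ .
\]
For all $\ell>0$, the ratio $b(t\ell)/b(\ell)$ lies between $t$ and $1$, and $|y|\ell/b(t\ell)\le|y|/(tb'(\infty))$. So the supremum of the displayed quotients tends to $\|B\|_b^\circ$ as $(n,t,y)\to(\infty,1,0)$. Therefore $\pi_n(t,y)\to P(\|B\|_b^\circ>1)$.

Let $\varphi$ be a continuous probability density supported in a small neighborhood of $(1,0)$. Formula (\ref{eq:cyc}), for normal increments of variance $\eps$ and the boundary $b(\eps\,\cdot)$, gives
\[
\sum_{k\ge1}\frac1k\int\varphi\dd(\kappa^{(\eps)})^{*k}=\eps\sum_{n\ge1}\int_\eR\varphi(n\eps,y)\frac{G(n\eps,y)}{n\eps}\,\pi_n(n\eps,y)\dd y .
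\]
Let $\eps\to0$, and then shrink the support of $\varphi$ to $(1,0)$. The left side tends to $\sum_k\kappa^{*k}(1,0)/k$, because this sum is continuous in $\Omega$. The right side is a Riemann sum and tends to $G(1,0)P(\|B\|_b^\circ>1)$.

\emph{Step 2: general $b$.} Step 1 applies to $b_\delta(t)=b(t)+\delta t$. Denote the corresponding objects by $\kappa_\delta$, $u_\delta$ and $\Omega_\delta$. As $\delta\downarrow0$, $\|B\|^\circ_{b_\delta}$ increases to $\|B\|^\circ_b$. It remains to show that the series converge. We work on $\{t\le2\}$.

The functions $u_\delta$ solve the heat equation in $\Omega$, satisfy (\ref{eq:L3}) for $b_\delta$ with a common constant, and converge weakly to $u$. Hence they converge locally uniformly in $\Omega$. The functions $\one_{\Omega_\delta}u_\delta$ are bounded in $L^3$, have uniformly bounded supports, and tend to $\one_\Omega u$ almost everywhere. So they converge in $L^2$.

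Put $R=\sum_{k\ge2}\kappa^{*k}$, so that $\kappa=\one_\Omega(u-R)$, and define $R_\delta$ in the same way. In the $L^2$ norm with weight $e^{-2\lambda t}$, Young's inequality gives
\[
\|R_\delta-R\|\le\sum_{k\ge2}k(Ee^{-\lambda\tau})^{k-1}\|\kappa_\delta-\kappa\|\le\tfrac12\|\kappa_\delta-\kappa\|
\]
for a large fixed $\lambda$. Therefore
\[
\tfrac12\|\kappa_\delta-\kappa\|\le\|\one_{\Omega_\delta}u_\delta-\one_\Omega u\|+\|(\one_{\Omega_\delta}-\one_\Omega)R\|\to0 .
\]
It follows that $\kappa_\delta^{*k}\to\kappa^{*k}$ uniformly for each $k\ge2$, with a bound summable in $k$. Then $\kappa_\delta(1,0)=u_\delta(1,0)-R_\delta(1,0)$ converges to $\kappa(1,0)$ as well.
\end{proof}

\section{Uniqueness}\label{sec:unique}

We solve a linear problem for a straight boundary, and then compare $b$ with its tangents. Let $\mathcal L_\lambda$ be the space of functions $F$ on $\eR^2$ that vanish for $t<0$ and satisfy $e^{-\lambda t}F\in L^2$. Write $\|F\|_{\lambda,T}$ for the $L^2$ norm of $e^{-\lambda t}F$ on $\{t<T\}$.

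For $\mu\ge0$ let $L_\mu=\partial_t+\mu\partial_z-\frac12\partial_z^2$. Its inverse is convolution with $G(t,z-\mu t)$, which uses only the past. By Plancherel's theorem,
\begin{equation}\label{eq:res}
\|L_\mu^{-1}F\|_{\lambda,T}\le\lambda^{-1}\|F\|_{\lambda,T},\qquad\|\partial_zL_\mu^{-1}F\|_{\lambda,T}\le\lambda^{-1/2}\|F\|_{\lambda,T}.
\end{equation}

\begin{lem}\label{lem:half}
Let $p,\eta,F\in\mathcal L_\lambda$. Assume that $p=0$ for $z<0$, that $L_\mu p=\eta$ in $\eR^2$, and that $L_\mu(\eta+F)=0$ for $z>0$. Then, for every $T$,
\[
\|\eta\|_{\lambda,T}\le(3+\mu/\sqrt\lambda)\,\|F\|_{\lambda,T}.
\]
\end{lem}

\begin{proof}
Take Laplace transforms in $t$ on the line $\operatorname{Re}q=\lambda$. Put $w=(\mu^2+2q)^{1/2}$, so that $\operatorname{Re}w>\mu$. For almost every $q$, the function $\hat p(q,\cdot)$ lies in the Sobolev space $H^2(\eR)$ and vanishes for $z<0$. Integration by parts gives $\int_0^\infty\hat\eta(q,z)e^{-(w+\mu)z}\dd z=0$. On $z>0$, $\hat\eta+\hat F$ is a square integrable solution of $qv+\mu v'-v''/2=0$, hence a multiple of $e^{-(w-\mu)z}$. Together,
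\[
(\hat\eta+\hat F)(q,z)=2w\,e^{-(w-\mu)z}\int_0^\infty e^{-(w+\mu)z'}\hat F(q,z')\dd z',\qquad z>0 .
\]
The operator on the right has rank one on $L^2(0,\infty)$ and is analytic in $\operatorname{Re}q>0$. For $\operatorname{Re}q\ge\lambda$ its squared norm is
\[
\frac{|w|^2}{(\operatorname{Re}w)^2-\mu^2}=\frac{\mu^2+2\operatorname{Re}q+2(\operatorname{Im}w)^2}{2\operatorname{Re}q+(\operatorname{Im}w)^2}\le2+\frac{\mu^2}{2\lambda}.
\]
By the Paley--Wiener theorem, the corresponding operator on $\mathcal L_\lambda$ uses only the past. So it obeys the same bound for $\|\cdot\|_{\lambda,T}$. Since $\eta=0$ for $z<0$, the lemma follows.
\end{proof}

Now let $\kappa$ and $\bar\kappa$ be any two admissible solutions of (\ref{eq:out}) and (\ref{eq:in}). Let $u$ and $\bar u$ be the sums of their convolution powers, and put
\[
\eta=\kappa-\bar\kappa,\qquad p=G*\eta,\qquad M=u+\bar u+u*\bar u,\qquad V=u-\bar u=\eta+\eta*M .
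\]
Then $Lp=\eta$, $p=0$ outside $\Omega$, and $LV=0$ in $\Omega$. The number $\hat M(\lambda)=\iint e^{-\lambda t}M$ is finite for $\lambda>0$ and tends to zero as $\lambda\to\infty$. Let $N(t)$ be the norm of $\eta$ in $L^2((0,t)\times\eR)$.

\begin{lem}\label{lem:step}
For $0<t_0<t_1<t_2\le T$ and $\lambda\ge1$ put
\[
K=3+\frac{b'(t_1)}{\sqrt\lambda},\qquad\vartheta=\hat M(\lambda)+\frac1{b(t_0)\sqrt\lambda}+\frac{b'(t_0)-b'(t_2)}{\sqrt\lambda}.
\]
There are an absolute constant $c_0\in(0,1)$ and a constant $C_T$, depending only on $T$ and $M$, such that $K\vartheta\le c_0$ implies
\[
N(t_2)\le C_TK\Big(\lambda+\frac1{t_1-t_0}\Big)e^{\lambda(t_2-t_0)}N(t_1).
\]
\end{lem}

\begin{proof}
Write $\|\cdot\|=\|\cdot\|_{\lambda,t_2}$ and $r=b(t_0)$. Take a smooth cutoff $\chi(t,y)=\chi_1(t)\chi_2(y)$ with values in $[0,1]$. Here $\chi_1$ has compact support in $(t_0,\infty)$ and equals one on $[t_1,t_2]$, while $\chi_2$ equals zero for $y\le-r/2$ and one for $y\ge0$. We can arrange that $|\chi_t|\le C/(t_1-t_0)$ for $t<t_2$, $|\chi_y|\le C/r$ and $|\chi_{yy}|\le C/r^2$.

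Use the coordinates $t$ and $z=b(t)-y$. With $\mu=b'(t_1)$ and $d(t)=b'(t)-\mu$ we have $L=L_\mu+d\,\partial_z$ and $\partial_z=-\partial_y$. Keeping the original coordinates for the derivatives of $\chi$, define
\begin{align*}
R_1&=(\chi_t-\tfrac12\chi_{yy})p-\chi_y\partial_yp-d\,\partial_z(\chi p),\\
R_2&=L_\mu^{-1}\big[(\chi_t+\tfrac12\chi_{yy})V+\partial_z(\chi_yV-d\chi V)\big].
\end{align*}
By the product rule, $L_\mu(\chi p)=\chi\eta+R_1$. Also $L_\mu(\chi V-R_2)=0$ for $z>0$, because this part of the support of $\chi$ lies in $\Omega$. Finally $\chi p=0$ for $z<0$. Apply Lemma \ref{lem:half} to $\chi p$, with $F=\chi\,(\eta*M)-R_1-R_2$. It gives
\begin{equation}\label{eq:chi}
\|\chi\eta\|\le2K\big(\|\chi\,(\eta*M)\|+\|R_1\|+\|R_2\|\big).
\end{equation}

The three functions on the right depend linearly on $\eta$. Split $\eta$ into its parts $\eta^-$ before $t_1$ and $\eta^+$ after $t_1$.

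The functions generated by $\eta^+$ vanish before $t_1$, and $\chi_t=0$ on $[t_1,t_2]$. By (\ref{eq:res}), Young's inequality and $\vartheta\le1$, they contribute at most $C\vartheta\|\eta^+\|$ to the bracket in (\ref{eq:chi}), with an absolute constant $C$.

The parts of $p$, $\partial_yp$, $\eta*M$ and $V$ generated by $\eta^-$ have unweighted $L^2$ norms at most $C_TN(t_1)$ on $\{t<t_2\}$. They are multiplied by coefficients that vanish before $t_0$. On $[t_0,t_2]$ we have $1/r\le\sqrt\lambda$ and $|d|\le\sqrt\lambda$, so these coefficients are bounded by $C\Lambda$, where $\Lambda=\lambda+1/(t_1-t_0)$. By (\ref{eq:res}), $\eta^-$ contributes at most $C_T\Lambda e^{-\lambda t_0}N(t_1)$.

Adding the same estimate for the lower boundary, we get
\[
\|\eta^+\|\le CK\vartheta\|\eta^+\|+C_TK\Lambda e^{-\lambda t_0}N(t_1).
\]
For small $c_0$ the first term on the right is absorbed. Now use $N(t_2)\le N(t_1)+e^{\lambda t_2}\|\eta^+\|$.
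\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}, uniqueness]
Let $0<\delta<1$ and $\beta=1+\delta^2$. For small $t$, consider Lemma \ref{lem:step} with
\[
(t_0,t_1,t_2)=(t/\beta,\,t,\,\beta t),\qquad\lambda=\delta t^{2\nu-2}.
\]
In what follows, $C$ does not depend on $\delta$ or $t$. By regularity, $b'(t)\le Ct^{\nu-1}$ and $b'(t_0)-b'(t_2)\le C\delta^2t^{\nu-1}$. Also $b(t_0)\sqrt\lambda\to\infty$ as $t\to0$. Hence $K\le C\delta^{-1/2}$ and $K\vartheta\le C\delta+o(1)$, so the lemma applies if $\delta$ is small. Moreover $\lambda(t_2-t_0)\le2\delta^3t^{2\nu-1}$, and the other factors grow only like a power of $1/t$. So there is $t_*=t_*(\delta)>0$ with
\[
N(\beta t)\le\exp(3\delta^3t^{2\nu-1})N(t),\qquad t\le t_* .
\]
Iterating and summing a geometric series, we obtain
\[
N(t_*)\le\exp(C\delta\,t^{2\nu-1})N(t)\qquad\text{for }t=t_*\beta^{-j},\ j\ge1 .
\]
By admissibility, the right side tends to zero as $j\to\infty$ if $\delta$ is small enough. Thus $N(t_*)=0$.

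Finally let $t_2>t_*$ be arbitrary, and take $t_0=t_*/2$ and $t_1=t_*$. Then $K\vartheta\to0$ as $\lambda\to\infty$, and Lemma \ref{lem:step} gives $N(t_2)=0$.
\end{proof}

\section{Critical values}\label{sec:crit}

By Theorem \ref{thB}, the asymptotic critical value at level $\alpha$ of the two-sided tests in \cite{RW} is the $x$ for which the series (\ref{eq:series}) equals $\alpha$. The recursion (\ref{eq:rec}) evaluates this series without simulation. Let $\alpha_n(x)$ be the right side of (\ref{eq:fin2}) for the standard normal density and the boundary $x\sqrt n\,\rho_\gamma((t/n)\wedge\frac12)$.

\begin{teo}
For $0\le\gamma<1/2$, $x>0$ and $\eps>0$ there is $C$ such that
\[
0\le P(T_\gamma>x)-\alpha_n(x)\le Cn^{-1/2+\eps},\qquad n\ge2 .
\]
\end{teo}

\begin{proof}
We may assume $\eps<1/2$. By Theorem \ref{thC}, $\alpha_n(x)=P(T_{\gamma,n}\ge x)$, where $T_{\gamma,n}\le T_\gamma$ is the maximum over the grid $n^{-1}\eZ$. This gives the lower bound.

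Choose $\gamma'<1/2$ larger than $\gamma$ and $1/2-\eps$. With probability $1-O(1/n)$, the $\gamma'$-H\"older seminorm of the periodic function $B$ is at most $\log n$. On this event, an interval of length $\ell\le1/2$ whose weighted increment exceeds $x$ has $\ell\ge(\log n)^{-C}$ for large $n$. Moving its endpoints to the grid changes the weighted increment by $O(n^{-\gamma'}(\log n)^{C'})$. So on this event $T_\gamma>x+n^{-1/2+\eps}$ implies $T_{\gamma,n}\ge x$ for large $n$. The upper bound follows, as the distribution function of $T_\gamma$ is locally Lipschitz.
\end{proof}

\end{document}
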